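# Minimax Online Learning of Covariance Change Rates with Limited Memory

Claude

*Autonomous unpublished manuscript*

This paper determines, up to logarithmic factors, how accurately the partial derivatives of a covariance function can be learned from a stream of $n$ curves, each measured $m$ times, when only $M$ bits may be kept. The question arises from *Online Change Rate Learning for Functional Data* (OCRL), which compares an online local quadratic smoother with its offline version. Here the comparison is with the best of all estimators. The optimal online risk turns out to be the offline minimax risk plus the error of writing the answer in $M$ bits. It is attained by an algorithm that learns from the stream which statistics to keep. Linear smoothers, fixed grids and, for suitable mixed derivatives, all methods that accumulate preassigned weighted sums of raw covariances fall short by polynomial factors.

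Section S1 gives the model and the assumptions, and Section S2 states three theorems and two corollaries. Section S3 describes the online procedure. Sections S4 and S5 establish two lemmas, the first of which concerns streaming low-rank approximation in general. Sections S6–S8 prove the theorems.

## S1. Assumptions

Subjects $i=1,\dots,n$ arrive in blocks of arbitrary fixed sizes, with observations
$$
Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad X_i=\mu+\Phi_i,\qquad T_{ij}\in[0,1]^d,\qquad j=1,\dots,m,
$$
where $n\ge3$ and $m\ge2$. Let $\gamma$ be the covariance function of $\Phi_i$. The target is $\gamma^{(\mathbf u,\mathbf v)}(s,t)=\partial_s^{\mathbf u}\partial_t^{\mathbf v}\gamma(s,t)$ for fixed multi-indices, and by symmetry we take $|\mathbf u|\ge|\mathbf v|$. All orders are measured in units of $d$. Thus we put $u=|\mathbf u|/d$ and $v=|\mathbf v|/d$, and fix $\beta>u+v$ and $L\ge3$.

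**Assumption 1. (Design and smoothness)**

(1.1) *The $T_{ij}$ are i.i.d. with an unknown density $f\ge1/L$. The $\Phi_i$ are i.i.d., jointly measurable and centered. The $\epsilon_{ij}$ are i.i.d. and centered, with variance $\sigma^2\le L$. The three families are independent.*

(1.2) *The Hölder norms of order $d\beta$ of $f$ and $\mu$ on $[0,1]^d$, and of $\gamma$ on $[0,1]^{2d}$, are at most $L$.*

**Assumption 2. (Moments)**

(2.1) *$\sup_tE\Phi^4(t)\le L$, and $E(\int\Phi h)^4\le L\{E(\int\Phi h)^2\}^2$ for every $h\in L^2$.*

**Assumption 3. (Online estimator with $M$ bits)**

(3.1) *The state after each block lies in $\{0,1\}^M$. It is a measurable function of the previous state, the current block, the block index and independent random numbers. The estimator is a function of the last state.*

**Remark:** The smoothness setting of OCRL is $d=1$, $\beta=3$ and $(u,v)=(1,0)$. That derivative drives the empirical dynamics of Müller and Yao (2010), while $\gamma^{(1,1)}$ is the covariance of the change rate process (Dai et al., 2018). Unlike OCRL, we do not require differentiable paths. For example, $\gamma^{(1,0)}$ is covered for fractional Brownian motion with Hurst index above $1/2$, though not for Brownian motion itself. Assumption 2 is a kurtosis condition of the kind used by Cai and Yuan (2010), and Gaussian processes satisfy it.

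Assumption 3 charges only for what is carried between blocks. The estimator may depend on $n,m,\beta$ and $L$. Knowledge of $n$ can be removed at the cost of constant factors, by restarting at dyadic times and keeping the last completed summary.

## S2. Theorems and Corollaries for Covariance Change Rates

Put $\delta=\beta-u-v$ and $\kappa=(\beta+1)\delta+v$, and define
$$
a_0=\min\Big\{\frac12,\frac{\beta-u}{\beta}\Big\},\qquad 
a_1=\min\Big\{\frac{\beta-u}{2\beta+1},\frac{\delta}{\beta+1}\Big\},
$$
$$
a_2=\min\Big\{\frac{\delta}{2\beta+1},\frac{\kappa}{2\beta^2+4\beta+1}\Big\},\qquad 
a_3=\min\Big\{\delta,\frac{\kappa}{2\beta+1}\Big\},
$$
$$
R(n,m,M)=n^{-2a_0}+(nm)^{-2a_1}+(nm^2)^{-2a_2}+M^{-2a_3}.
$$
The value $M=\infty$ stands for unrestricted offline estimation. The *risk* of $\hat h$ is the supremum of $E\|\hat h-\gamma^{(\mathbf u,\mathbf v)}\|_{L^2}^2$ under Assumptions 1 and 2. The *Gaussian submodel* has $f\equiv1$, $\mu\equiv0$, Gaussian $\Phi$ and standard normal errors. Positive constants $c,C$ depend only on $d,\beta,\mathbf u,\mathbf v,L$.

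**Theorem 1.** *For all $n,m$ and $1\le M\le\infty$, there is an online estimator with $M$ bits whose risk is at most $C(\log n)^CR(n,m,M)$.*

**Theorem 2.** *Every online estimator with $M$ bits has risk at least $cR(n,m,M)$, even in the Gaussian submodel. This includes $M=\infty$.*

**Theorem 3.** *Consider the Gaussian submodel, and let $\mathbf T$ collect all design points.*

(i) *If $\hat h=\sum_i\sum_{j<l}\pi_{ijl}(\cdot\,;\mathbf T)Y_{ij}Y_{il}$, then its risk is at least $c(nm^2)^{-\delta/(\beta+1)}$.*

(ii) *If $\hat h$ takes values in an $M$-dimensional linear space determined by $\mathbf T$, then its risk is at least $cM^{-\delta}$.*

(iii) *Let $m=2$, $\beta>1/2$ and $M\le n^{2/(2\beta+1)}$. If $\hat h$ is any function of $\mathbf T$ and of the exact vector $\sum_i\pi_i(\mathbf T)Y_{i1}Y_{i2}\in\mathbb R^M$, then its risk is at least $c(nM)^{-2\delta/(2\beta+3)}$.*

We always have $2a_2>\delta/(\beta+1)$ and $2a_3>\delta$. Also $a_2\le\min(a_0,a_1)$, so for bounded $m$ a one-pass estimator beats every offline linear smoother by a power of $n$. Theorem 3 applies to the OCRL smoother and its stored sums when the mean is known and the bandwidths do not depend on the responses. It makes no claim about bandwidths selected from the responses.

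The corollaries follow by substitution. All orders in them are up to powers of $\log n$.

**Corollary A.1.** *Let $d=1$, $\beta=3$ and $(u,v)=(1,0)$. The minimax risk is*
$$
n^{-1}+(nm)^{-4/7}+(nm^2)^{-16/31}+M^{-16/7}.
$$
*The offline risk, and the number of bits necessary and sufficient to attain it online, are as follows.*

(i) *For $m\le n^{3/25}$, they are $(nm^2)^{-16/31}$ and $(nm^2)^{7/31}$.*

(ii) *For $n^{3/25}\le m\le n^{3/4}$, they are $(nm)^{-4/7}$ and $(nm)^{1/4}$.*

(iii) *For $m\ge n^{3/4}$, they are $n^{-1}$ and $n^{7/16}$.*

**Corollary A.2.** *Let $m=2$, $\beta>1/2$ and $\beta\delta\le(2\beta+1)v$. The offline minimax risk is $n^{-2\delta/(2\beta+1)}$, which is the usual rate for a function of $d$ variables rather than $2d$. It is attained online with $n^{\delta/\{a_3(2\beta+1)\}}$ bits. Estimators of the form in Theorem 3(iii) need $n^{2/(2\beta+1)}$ real statistics to attain it.*

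For $\gamma^{(1,1)}$ with $d=1$, Corollary A.2 applies when $2<\beta\le2+\sqrt5$. At $\beta=3$ it compares $n^{1/5}$ bits with $n^{2/7}$ statistics. The gap is quadratic when $\beta\delta\le v$. One example is the gradient of a three-dimensional field with a three times differentiable covariance, where the two quantities are $n^{1/3}$ and $n^{2/3}$.

**Remark:** The bivariate rates of local polynomial covariance smoothers are due to Li and Hsing (2010) and Zhang and Wang (2016). Yang and Yao (2023) introduced the online version that OCRL extends to derivatives. Offline minimax results for $\gamma$ itself include Cai and Yuan (2010) under a reproducing kernel assumption, and Berger and Holzmann (2024) for the supremum norm with synchronous design. Yan and Yao (2026) show that the bivariate rate is minimax over classes defined by bivariate approximation conditions. Our class is a Hölder ball, and our proof uses its pointwise control along the diagonal.

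For regression functions, Zhang and Simon (2021) and Quan and Lin (2022) obtain rate-optimal one-pass estimators with nearly minimal memory by storing basis coefficients. Theorem 3(ii) shows that this strategy is suboptimal for covariances. We know of no earlier matching risk–memory bounds for covariance functions or their derivatives. The logarithmic gap between Theorems 1 and 2 remains open, and we make no claim about finite-sample performance.

## S3. Resolution, Rank and Subspace Selection

We use a sufficiently regular orthonormal wavelet basis of $L^2([0,1]^d)$ (Cohen et al., 1993; Cohen, 2003). Label its levels by $p=1,2^d,2^{2d},\dots$, where level $1$ holds the coarse scaling functions. Let $\psi_p(t)\in\mathbb R^{N_p}$ list the functions at level $p$, so that $N_p\le Cp$.

Each of these functions is bounded by $Cp^{1/2}$ and supported in a cube of side $Cp^{-1/d}$. For $p>1$ it is orthogonal to polynomials of degree at most $d\beta$. For integers $0\le k\le d\beta$, the Sobolev norm satisfies
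$$
\|h\|_{H^k}^2\le C\sum_pp^{2k/d}\Big|\int h\psi_p\Big|^2. \tag{1}
$$

Write $g=f\mu$ and $\Gamma(s,t)=f(s)f(t)E\{X(s)X(t)\}$, so that $\gamma=(\Gamma-g\otimes g)/(f\otimes f)$. The matrix $G_{pq}=\iint\Gamma(s,t)\psi_p(s)\psi_q(t)^\top ds\,dt$ has the unbiased estimators
$$
U_{pq,i}=\frac1{m(m-1)}\sum_{j\ne l}Y_{ij}Y_{il}\,\psi_p(T_{ij})\psi_q(T_{il})^\top .
$$
Each is a combination of $m+1$ matrices of rank one, so it can be applied to a vector without being formed.

(a) *Resolutions and ranks.* Set
$$
\rho=\max\{n^{-a_0},(nm)^{-a_1},(nm^2)^{-a_2},M^{-a_3}\},\qquad w=w_{pq}=p^{2u}q^{2v}.
$$
Retain the set $\mathcal P$ of pairs $p\ge q$ with $wp^{-2\beta}\ge\rho^2$, and give each pair the rank
$$
r=\min\{N_q,\lceil w(pq)^{-\beta}\rho^{-2}\rceil\}.
$$
Since $n^{-1/2}\le\rho\le1$ and $wp^{-2\beta}\le p^{-2\delta}$, retained levels satisfy $p\le n^{1/(2\delta)}$. Hence $|\mathcal P|\le C\log^2n$.

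(b) *Deflation.* This subroutine takes i.i.d. symmetric $N\times N$ matrices $A_1,A_2,\dots$, a width $k$, an initial subspace $\mathcal V$ and a number $\Lambda\ge2$. With $\ell=\lceil\log_2(2\Lambda)\rceil$, it repeats the following round $J=1000\ell^2$ times.

- (b.1) Let $Q$ be the orthogonal projector onto $\mathcal V^\perp$. Draw an $N\times k$ matrix $\Omega$ of independent random signs.
- (b.2) Using $\ell$ fresh matrices, compute $(QA_\ell Q)\cdots(QA_1Q)\Omega$, one multiplication at a time. Each multiplication may incur a rounding error of Frobenius norm at most $\Lambda^{-6\ell}$.
- (b.3) Store the resulting $k$ columns, and add their span to $\mathcal V$.

(c) *Coefficient matrices.* Take $\Lambda$ to be a sufficiently large fixed power of $n$. Divide the stream into three parts of nearly equal size. Divide each of the first two into $J\ell$ batches of $n'=\lfloor n/(3J\ell)\rfloor$ subjects. All pairs in $\mathcal P$ are processed in parallel.

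- (c.1) On the first part, apply (b) to the batch means of $U_{pp,i}$, with width $r$ and initial subspace $\{0\}$. Call the result $\mathcal V_p$. Obtain $\mathcal V_q$ in the same way.
- (c.2) On the second part, apply (b) to the batch means of $\left(\begin{smallmatrix}0&U_{pq,i}\\U_{qp,i}&0\end{smallmatrix}\right)$, with width $2r$ and initial subspace $\mathcal V_p\oplus\mathcal V_q$. Let $\mathcal V$ and $Q$ be the final subspace and projector.
- (c.3) Let $\bar A$ be the mean of the same matrices over the third part. Accumulate its product with an orthonormal basis of $\mathcal V$. This determines $\hat A=\bar A-Q\bar AQ$, whose upper right block is $\hat G_{pq}$.

Put $\hat G_{qp}=\hat G_{pq}^\top$ for $p>q$, and set all remaining matrices to zero. Let $\hat\Gamma$ be the function with these coefficients.

(d) *Output.* For $(p,1)\in\mathcal P$, estimate the coefficients of $f$ and $g$ by the averages of $\psi_p(T_{ij})$ and $Y_{ij}\psi_p(T_{ij})$. Project the first series, in $H^{|\mathbf u|}$, onto the closed convex set of functions $h\ge1/L$ whose derivatives of order at most $|\mathbf u|$ are bounded by $L$. Project the second onto a fixed ball of $H^{|\mathbf u|}$ containing every admissible $g$. Call the results $\hat f$ and $\hat g$, and report $\hat\gamma^{(\mathbf u,\mathbf v)}$, where
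$$
\hat\gamma=(\hat\Gamma-\hat g\otimes\hat g)/(\hat f\otimes\hat f).
$$

Step (b) builds on randomized range finding (Halko et al., 2011) and the streaming power method (Mitliagkas et al., 2013; Hardt and Price, 2014). Allen-Zhu and Li (2017) give gap-free guarantees for bounded rank-one updates. Using a high trace power as a potential, with products of independent estimates, follows Diakonikolas et al. (2022). Lemma A.1 needs only second moments of the updates, and no eigengap, incoherence or bound on the condition number. Nuclear norms have been used in offline covariance estimation by Koltchinskii et al. (2015) and Wong and Zhang (2019).

## S4. Lemma A.1 and Its Proof

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$ for the operator, Frobenius and Schatten $s$-norms. The singular values $\sigma_i(\cdot)$ are in decreasing order, and are zero beyond the dimension.

**Lemma A.1.** *In subroutine (b), let $A=EA_1$. Suppose that every orthogonal projector $Q$ annihilating the initial subspace satisfies*
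$$
\|Q\,E\{(A_1-A)^2\}\,Q\|\le\tau^2+\eta\|QAQ\|,
$$
*and that $N,k,\|A\|,\tau,\eta\le\Lambda$. Then the final projector satisfies*
$$
E\|QAQ\|^2\le2\theta^2,\qquad \theta=\max\{2\sigma_{k+1}(A),\,2\ell^{1/2}\tau,\,4\ell\eta,\,\Lambda^{-1}\}.
$$

*Proof.* Condition on the history before a round. Put $B=QAQ$ and $\Psi=\operatorname{tr}B^{2\ell}$, and use primes for quantities after the round. Then $B'=Q'BQ'$. Take an orthonormal basis $\{e_i\}$ of the range of $Q'$ that diagonalizes $B'$. Jensen's inequality gives
$$
\Psi'=\sum_i(e_i^\top Be_i)^{2\ell}\le\operatorname{tr}(Q'B^{2\ell})=\Psi-\|(I-Q')B^\ell\|_F^2. \tag{2}
$$
In particular $\Psi$ never increases. We show that it contracts in expectation whenever $\Psi\ge\theta^{2\ell}$, which we now assume.

First we bound the random product. Let $Z_t=Q(A_t-A)Q$. Since $Z_t^2\preceq Q(A_t-A)^2Q$ and $\|B\|_{2\ell}\ge\max(\theta,\|B\|)$,
$$
\nu:=\|EZ_t^2\|\le\tau^2+\eta\|B\|\le\|B\|_{2\ell}^2/(2\ell).
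$$
For $K\succeq0$ and $1\le s\le\infty$, we have $\|E(Z_tKZ_t)\|_s\le\nu\|K\|_s$. Indeed, let $\{x_j\}$ and $\{y_i\}$ be orthonormal eigenbases of $K$ and $E(Z_tKZ_t)$. The eigenvalues of the second matrix are obtained from those of the first by the nonnegative matrix with entries $E(y_i^\top Z_tx_j)^2$. Its row and column sums are at most $\nu$, so Schur's test applies.

Let $F_t=(B+Z_t)\cdots(B+Z_1)$ and $K_t=E(F_tF_t^\top)$, with $K_0=I$. Independence gives $K_t=BK_{t-1}B+E(Z_tK_{t-1}Z_t)$. Hölder's inequality for Schatten norms yields
$$
\|K_t\|_{\ell/t}\le\big(\|B\|_{2\ell}^2+\nu N^{1/\ell}\big)\|K_{t-1}\|_{\ell/(t-1)},\qquad 1\le t\le\ell,
$$
where $\ell/0=\infty$. As $N^{1/\ell}\le2$, iteration gives
$$
E\|F_\ell\|_F^2=\|K_\ell\|_1\le(1+1/\ell)^\ell\Psi\le3\Psi. \tag{3}
$$

Next we show that the new columns capture a fixed share of $\Psi$. Let $\Pi$ project onto eigenvectors of $B$ for its $\min(k,N)$ largest absolute eigenvalues. Because $\sigma_{k+1}(B)\le\sigma_{k+1}(A)\le\theta/2$,
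$$
\operatorname{tr}(\Pi B^{2\ell})\ge\Psi-N4^{-\ell}\theta^{2\ell}\ge\Psi/2.
$$
A vector $\omega$ of random signs satisfies
$$
E\{(\omega^\top\Pi\omega)\omega\omega^\top\}=(\operatorname{tr}\Pi)I+2\Pi-2\operatorname{diag}\Pi\preceq(k+2)I.
$$
Hence $k^{-2}E(\Omega\Omega^\top\Pi\Omega\Omega^\top)\preceq3I$. By (3), the matrix $W=k^{-1}F_\ell\Omega\Omega^\top\Pi$ satisfies
$$
E\langle W,B^\ell\rangle=\operatorname{tr}(\Pi B^{2\ell})\ge\Psi/2,\qquad E\|W\|_F^2\le9\Psi .
$$

Define $\tilde W$ in the same way, with the stored columns in place of $F_\ell\Omega$. Each factor $B+Z_t$ is independent of the earlier rounding errors, and $\|E(B+Z_t)^2\|\le3\Lambda^2\le\Lambda^4$. Also $\|k^{-1}\Omega^\top\Pi\|\le\Lambda$. Therefore
$$
(E\|\tilde W-W\|_F^2)^{1/2}\le\ell\Lambda^{2\ell+1}\Lambda^{-6\ell}\le\Lambda^{-\ell}/4\le\Psi^{1/2}/4 .
$$
It follows that $E\langle\tilde W,B^\ell\rangle\ge\Psi/4$ and $E\|\tilde W\|_F^2\le16\Psi$. By construction $Q'\tilde W=0$, so $\langle\tilde W,B^\ell\rangle=\langle\tilde W,(I-Q')B^\ell\rangle$. The Cauchy–Schwarz inequality gives $E\|(I-Q')B^\ell\|_F^2\ge\Psi/256$. By (2), $E\Psi'\le(255/256)\Psi$.

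Finally, since $\Psi$ is nonincreasing, the expectation of $\Psi\,1\{\Psi\ge\theta^{2\ell}\}$ contracts by the factor $255/256$ in every round. Initially $\Psi\le\Lambda^{2\ell+1}$. After $J=1000\ell^2$ rounds, $E\Psi\le\theta^{2\ell}+\Lambda^{-2\ell}\le2\theta^{2\ell}$. The claim follows from $E\|B\|^2\le(E\Psi)^{1/\ell}$. ∎

## S5. Lemma A.2 and Its Proof

**Lemma A.2.** *Let Assumptions 1 and 2 hold, and put $t_p=p/m+p^{-\beta}$. For $p\ge q$,*
$$
\|G_{pq}\|_F\le Cp^{-\beta},\qquad\operatorname{tr}G_{pp}\le Cp^{-\beta},\qquad\|G_{pq}\|_1\le C(pq)^{-\beta/2}. \tag{4}
$$
*For all $p,q$,*
$$
E(U_{pq,i}U_{pq,i}^\top)\preceq Ct_q\,(m^{-1}I+G_{pp}). \tag{5}
$$

*Proof.* The function $\Gamma$ has bounded Hölder norm of order $d\beta$. A Taylor expansion in its first argument, together with the vanishing moments, bounds every entry of $G_{pq}$ by $Cp^{-\beta}(pq)^{-1/2}$. This gives the first two inequalities in (4). With $x_p=\int fX\psi_p$ we have $G_{pq}=E(x_px_q^\top)$. Hence
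$$
\|G_{pq}\|_1\le E|x_p||x_q|\le(\operatorname{tr}G_{pp}\operatorname{tr}G_{qq})^{1/2},
$$
which gives the third.

For (5), fix unit vectors $a,b$ and drop the subject index. Put $\alpha_j=Y_ja^\top\psi_p(T_j)$ and $\chi_j=Y_jb^\top\psi_q(T_j)$. Given $X$, these pairs are i.i.d. with means $\bar\alpha=a^\top x_p$ and $\bar\chi=b^\top x_q$. Denote their conditional second moments by $s_a$ and $s_b$. We have
$$
a^\top U_{pq}b=\bar\alpha\bar\chi+\frac{\bar\chi}m\sum_j(\alpha_j-\bar\alpha)+\frac{\bar\alpha}m\sum_j(\chi_j-\bar\chi)+\frac{\sum_{j\ne l}(\alpha_j-\bar\alpha)(\chi_l-\bar\chi)}{m(m-1)} .
$$
The last term has conditional second moment at most $2s_as_b/\{m(m-1)\}$. Thus
$$
E\{(a^\top U_{pq}b)^2\mid X\}\le16(\bar\alpha^2+s_a/m)(\bar\chi^2+s_b/m).
$$
Since $s_a=\int(X^2+\sigma^2)(a^\top\psi_p)^2f$, Minkowski's inequality gives $Es_a^2\le C$. Assumption 2 gives $E\bar\alpha^4\le8L(a^\top G_{pp}a)^2$. The same bounds hold for $s_b$ and $\bar\chi$. By the Cauchy–Schwarz inequality,
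$$
E(a^\top U_{pq}b)^2\le C(m^{-1}+a^\top G_{pp}a)(m^{-1}+b^\top G_{qq}b).
$$
Summing over an orthonormal basis of vectors $b$ and using (4) gives (5). ∎

## S6. Proof of Theorem 1

Write $x\lessapprox y$ for $x\le C(\log n)^Cy$. We show that the procedure of Section S3 has risk $\lessapprox\rho^2$ and uses at most $CM\log^6n$ bits. The theorem then follows by running it with $M/(C\log^6n)$ in place of $M$. If this number is below one, or if $n$ is so small that $n'=0$, the zero estimator already satisfies the theorem.

*Step 1: the retained pairs.* We claim that for $(p,q)\in\mathcal P$,
$$
w(pq)^{-\beta}\le n\rho^2,\qquad wpq^{-\beta}\le nm\rho^2,\qquad wpr\le Cnm^2\rho^2,\qquad pr\le CM. \tag{6}
$$
In logarithmic coordinates, $\mathcal P$ lies in the triangle whose vertices correspond to
$$
P_0=(1,1),\qquad P_1=(\rho^{-1/(\beta-u)},1),\qquad P_2=(\rho^{-1/\delta},\rho^{-1/\delta}).
$$
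On the edge $P_1P_2$ we have $w=\rho^2p^{2\beta}$.

The first two inequalities concern monomials, so it suffices to check them at the vertices. At $P_0$ they follow from $n\rho^2\ge1$. At $P_1$ they read $p^\beta\le n$ and $p^{2\beta+1}\le nm$. At $P_2$ they read $1\le n$ and $p^{\beta+1}\le nm$. All hold by the definitions of $a_0$ and $a_1$.

For the other two, note that $w(pq)^{-\beta}\rho^{-2}\ge1$ on the triangle. Hence $r\le C\bar r$, where $\bar r=\min\{q,w(pq)^{-\beta}\rho^{-2}\}$. Since $u\ge v$, replacing $(p,q)$ by $(tp,q/t)$ with $t\ge1$ decreases neither $w$ nor $p\bar r$. This movement ends on $P_0P_1$ or $P_1P_2$. On $P_0P_1$ we have $\bar r=1$, and both quantities are largest at $P_1$.

It remains to consider $P_1P_2$, where $\bar r=\min\{q,(p/q)^\beta\}$. The two expressions agree at
$$
P_3=(\rho^{-(\beta+1)/\kappa},\rho^{-\beta/\kappa}).
$$
Both $p\bar r$ and $wp\bar r$ are nondecreasing from $P_1$ to $P_3$, and are monomials from $P_3$ to $P_2$. Consequently
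$$
p\bar r\le\max\{\rho^{-1/\delta},\rho^{-(2\beta+1)/\kappa}\}\le M,
$$
$$
\rho^{-2}wp\bar r\le\max\{\rho^{-(2\beta+1)/\delta},\rho^{-(2\beta^2+4\beta+1)/\kappa}\}\le nm^2 .
$$
This establishes (6).

We record two consequences. Since $r\le Cq\le Cp$,
$$
V:=\frac{t_q(r/m+p^{-\beta})+t_p(r/m+q^{-\beta})}{n}\le\frac Cn\Big\{\frac{pr}{m^2}+\frac{pq^{-\beta}}m+(pq)^{-\beta}\Big\}\le\frac{C\rho^2}{w}. \tag{7}
$$
Since $r\le2w(pq)^{-\beta}\rho^{-2}$, the first two inequalities of (6) also give
$$
rt_p\le4np^{-\beta}. \tag{8}
$$

*Step 2: one coefficient matrix.* All dimensions and variance bounds below are at most a fixed power of $n$. We can therefore choose $\Lambda$ so that Lemma A.1 applies, $\Lambda^{-1}\le p^{-\beta}/r$ and $r\Lambda^{-2}\le\rho^2/w$.

In (c.1), inequality (5) verifies the hypothesis of Lemma A.1 with $\tau^2=Ct_p/(n'm)$ and $\eta=Ct_p/n'$. By (4), $\sigma_{r+1}(G_{pp})\le Cp^{-\beta}/r$. Let $z_p$ be the operator norm of $G_{pp}$ compressed to $\mathcal V_p^\perp$. Using $\{t_p/(nm)\}^{1/2}\le m^{-1}+t_p/n$, we obtain
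$$
Ez_p\lessapprox p^{-\beta}/r+m^{-1}+t_p/n. \tag{9}
$$
The same holds with $q$ in place of $p$.

Now let $A=\left(\begin{smallmatrix}0&G_{pq}\\G_{qp}&0\end{smallmatrix}\right)$. By (5), a batch mean $A_1$ in (c.2) satisfies
$$
E(A_1-A)^2\preceq\frac C{n'}\operatorname{diag}\{t_q(m^{-1}I+G_{pp}),\;t_p(m^{-1}I+G_{qq})\}. \tag{10}
$$
Conditionally on (c.1), Lemma A.1 therefore applies with $\eta=0$ and
$$
\tau^2=C\{t_q(m^{-1}+z_p)+t_p(m^{-1}+z_q)\}/n'.
$$
By (9) and (8),
$$
rE\tau^2\lessapprox V+rt_pt_q/n^2\le5V.
$$

By (4), $\sigma_i(A)\le C(pq)^{-\beta/2}/i$. Hence
$$
r\sigma_{2r+1}^2(A)+\sum_{i>2r}\sigma_i^2(A)\le C\rho^2/w .
$$
Indeed, the left side vanishes if $r=N_q$. Otherwise it is at most $C(pq)^{-\beta}/r$, with $r\ge w(pq)^{-\beta}\rho^{-2}$. Compression does not increase singular values, so Lemma A.1 and (7) give
$$
E\|QAQ\|_F^2\le2rE\|QAQ\|^2+\sum_{i>2r}\sigma_i^2(A)\lessapprox\rho^2/w .
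$$

In (c.3), put $Z=\bar A-A$, which is independent of $Q$. Then $\hat A-A=(Z-QZQ)-QAQ$. The rank of $I-Q$ is at most $4rJ$. Apply (10) with the size of the third part in place of $n'$, and use the trace bound in (4), to get
$$
E\|Z-QZQ\|_F^2\le2E\operatorname{tr}\{(I-Q)Z^2\}\le CJV .
$$
We conclude that
$$
w\,E\|\hat G_{pq}-G_{pq}\|_F^2\lessapprox\rho^2,\qquad(p,q)\in\mathcal P. \tag{11}
$$

*Step 3: assembling the estimator.* Let $\|\cdot\|_*$ be the norm of the Hilbert tensor product $H^{|\mathbf u|}\otimes H^{|\mathbf v|}$. It dominates the $L^2$ norm of the $(\mathbf u,\mathbf v)$ derivative. Apply (1) in each variable. Since $u\ge v$, a transposed matrix carries a weight no larger than $w$. By (4), an omitted pair contributes at most $C\min(\rho^2,p^{-2\delta})$. Together with (11), this gives
$$
E\|\hat\Gamma-\Gamma\|_*^2\lessapprox|\mathcal P|\rho^2+\sum_{p\ge q}\min(\rho^2,p^{-2\delta})\lessapprox\rho^2 .
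$$

In (d), each estimated coefficient vector has total variance at most $Ct_p/n$, and (6) with $q=1$ gives $p^{2u}t_p/n\le2\rho^2$. The omitted levels contribute at most $C\sum_{p^{\beta-u}>1/\rho}p^{2u-2\beta}\le C\rho^2$. Projection onto a closed convex set containing the truth does not increase the error. Thus
$$
E\|\hat f-f\|_{H^{|\mathbf u|}}^2+E\|\hat g-g\|_{H^{|\mathbf u|}}^2\lessapprox\rho^2 .
$$
Now
$$
\hat\gamma-\gamma=\frac{(\hat\Gamma-\Gamma)-(\hat g\otimes\hat g-g\otimes g)-\gamma\,(\hat f\otimes\hat f-f\otimes f)}{\hat f\otimes\hat f}.
$$
By Leibniz's rule, multiplication by $\gamma$ and by $1/(\hat f\otimes\hat f)$ is bounded in $\|\cdot\|_*$, with deterministic constants. The Sobolev norms of $\hat f$ and $\hat g$ are also bounded. Therefore $E\|\hat\gamma-\gamma\|_*^2\lessapprox\rho^2$.

*Step 4: memory.* Each pair stores at most $CprJ$ numbers, because projectors and orthonormal bases are recomputed from the stored columns. By (6), the total is at most $CM\log^4n$ numbers, including those in (d).

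Round every summand to $C\log^2n$ binary places. The total error in each accumulated array is then at most $\Lambda^{-6\ell}$. Lemma A.1 allows this error, and its effect in (c.3) and (d) is smaller than any power of $n$.

Finally, stop and report zero if $m^{-1}\sum_j|Y_{ij}|>n$ for some $i$. By Markov's inequality this has probability at most $C/n\le C\rho^2$, and the loss on this event is bounded. Otherwise every matrix factor has norm at most $n^C$, so every stored number is at most $\exp(C\log^2n)$ in absolute value. Thus $C\log^2n$ bits per number suffice, and Theorem 1 follows. ∎

## S7. Proof of Theorem 2

We work in the Gaussian submodel. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. A *bump* on a cube is its rescaled copy.

Let $p\ge q\ge1$ be integers, let $r\in\{1,q\}$, and put $w=p^{2u}q^{2v}$. In one half of $[0,1]^d$, place bumps $b_1,\dots,b_p$ on disjoint cubes of side $cp^{-1/d}$. In the other half, place $q$ bumps on disjoint cubes of side $cq^{-1/d}$. Divide the latter into $r$ equal groups, with sums $e_1,\dots,e_r$.

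For $\omega\in\{-1,1\}^{p\times r}$ and $\lambda^2\le\min\{1/r,(q/p)^\beta\}$, define
$$
\Phi=c_0\Big\{q^{-\beta/2}\sum_{a=1}^r\xi_ae_a+p^{-\beta/2}\sum_{k=1}^p\Big(\zeta_k+\lambda\sum_{a=1}^r\omega_{ka}\xi_a\Big)b_k\Big\},
$$
where the $\xi_a,\zeta_k$ are independent standard normal variables. Its covariance is $c_0^2$ times
$$
q^{-\beta}\sum_ae_a\otimes e_a+\lambda(pq)^{-\beta/2}\sum_{k,a}\omega_{ka}(b_k\otimes e_a+e_a\otimes b_k)+p^{-\beta}\sum_{k,k'}(I+\lambda^2\omega\omega^\top)_{kk'}\,b_k\otimes b_{k'} .
$$
The supports are disjoint. Derivatives of order $j$ are therefore bounded by $Cq^{j/d-\beta}$ in the first sum, and by $Cp^{j/d-\beta}$ in the other two. Interpolation bounds the Hölder norm of order $d\beta$. Hence Assumptions 1 and 2 hold for a small constant $c_0\le1$.

Give $\omega$ the uniform prior. On the product of the supports of $b_k$ and $e_a$, the target equals $\omega_{ka}D_{ka}$, where
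$$
D_{ka}=c_0^2\lambda(pq)^{-\beta/2}\,\partial^{\mathbf u}b_k\otimes\partial^{\mathbf v}e_a,\qquad\|D_{ka}\|_{L^2}^2\asymp\frac{w\lambda^2(pq)^{-\beta}}{pr}.
$$
Estimate $\omega_{ka}$ by the sign of $\langle\hat h,D_{ka}\rangle$, and let $\bar e$ be the average error probability. A wrong sign costs at least $\|D_{ka}\|_{L^2}^2$, so the risk is at least
$$
c\,\bar e\,w\lambda^2(pq)^{-\beta}. \tag{12}
$$
We give two conditions, each of which ensures $\bar e\ge c$.

The first is $pr\ge2M$. The signs are independent, so the last state $S$ satisfies $\sum_{k,a}I(\omega_{ka};S)\le I(\omega;S)\le M\log2$, where $I$ denotes mutual information. By Fano's inequality and concavity, the binary entropy of $\bar e$ is at least $(\log2)/2$. Thus $\bar e\ge0.1$.

The second is $nK\le C$, where $K$ bounds the Kullback–Leibler divergence, for one subject, caused by flipping one sign. Here we use that the two error probabilities of any test sum to at least $e^{-nK}/2$ (Tsybakov, 2009, Lemma 2.6). We claim that
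$$
K\le C\lambda^2\min\Big\{1,\ \frac m{p^{\beta+1}},\ \frac{m^2(pq)^{-\beta}}{pr}\Big\}. \tag{13}
$$
The data are generated from $(\xi,\zeta+\lambda\omega\xi)$ by a mechanism free of $\omega$, and the divergence for that vector is $2\lambda^2$. This gives the first bound. If we reveal $(\xi,\zeta)$ instead, the flip shifts the mean of $Y_j$ by $\pm2c_0\lambda p^{-\beta/2}\xi_ab_k(T_j)$. This gives the second.

For the third, two centered normal laws with covariances $\Sigma,\Sigma'\succeq I$ have symmetrized divergence
$$
\tfrac12\operatorname{tr}\{\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\}\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
$$
The change $\Delta$ in the covariance function vanishes on the diagonal, because $(\omega\omega^\top)_{kk}=r$. Averaging over the design therefore gives $K\le m^2\|\Delta\|_{L^2}^2$. The flip changes fewer than $2p$ entries of $\omega\omega^\top$, each by $2$. Since $\lambda^2\le1/r$ and $p\ge q$,
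$$
\|\Delta\|_{L^2}^2\le C\Big\{\frac{\lambda^2(pq)^{-\beta}}{pr}+\frac{\lambda^4p^{-2\beta}}p\Big\}\le\frac{C\lambda^2(pq)^{-\beta}}{pr}.
$$
This establishes (13).

Taking $p=q=r=1$ and $\lambda^2=1/n$ in (12) gives the lower bound $c/n$. In the remaining cases take $\lambda^2=(q/p)^\beta$. Each choice below has $r\le(p/q)^\beta$, and (12) becomes $cwp^{-2\beta}$.

(i) With $q=r=1$, the bound is $cp^{-2(\beta-u)}$. It holds if $p^\beta\ge n$ or $p^{2\beta+1}\ge nm$.

(ii) With $q=p$ and $r=1$, the bound is $cp^{-2\delta}$. It holds if $p^{\beta+1}\ge nm$, or $p^{2\beta+1}\ge nm^2$, or $p\ge2M$.

(iii) With $r=q=\lfloor p^{\beta/(\beta+1)}\rfloor$, the bound is $cp^{-2\kappa/(\beta+1)}$. It holds if $p^{(2\beta^2+4\beta+1)/(\beta+1)}\ge nm^2$ or $p^{(2\beta+1)/(\beta+1)}\ge4M$.

For each of these seven conditions, choose the smallest admissible integer $p$, omitting the conditions on $M$ when $M=\infty$. Together with $c/n$, the resulting bounds cover both entries of each minimum defining $a_0,\dots,a_3$. Their maximum is at least $cR(n,m,M)$, which is Theorem 2. ∎

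## S8. Proof of Theorem 3

Place bumps $b_1,\dots,b_p$ in one half of the domain and $b_{p+1},\dots,b_{2p}$ in the other, on disjoint cubes of side $cp^{-1/d}$. Let
$$
\Phi=c_0p^{-\beta/2}\,\xi\sum_{k=1}^{2p}\omega_kb_k ,
$$
with $\xi$ standard normal and a uniform prior on the signs $\omega$. As in Section S7, this model is admissible. On the product of the two halves, the target is
$$
\sum_{k\le p<k'}\omega_k\omega_{k'}D_{kk'},\qquad D_{kk'}=c_0^2p^{-\beta}\,\partial^{\mathbf u}b_k\otimes\partial^{\mathbf v}b_{k'} .
$$
The $p^2$ functions $D_{kk'}$ have disjoint supports and equal norms, and their squared norms sum to a quantity of order $p^{-2\delta}$.

For (i), condition on $\mathbf T$ and fix $(s,t)$ in the support of $D_{kk'}$. The variables $\omega_k\omega_{k'}$ and $\epsilon_{ij}\epsilon_{il}$, $j<l$, are orthonormal. The coefficients of the estimation error on them are $\pi^\top x-D_{kk'}(s,t)$ and $\pi_{ijl}$, respectively, where
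$$
x_{ijl}=c_0^2p^{-\beta}\{b_k(T_{ij})b_{k'}(T_{il})+b_{k'}(T_{ij})b_k(T_{il})\}.
$$
By Bessel's inequality, the conditional mean squared error is at least
$$
\{\pi^\top x-D_{kk'}(s,t)\}^2+|\pi|^2\ge\frac{D_{kk'}^2(s,t)}{1+|x|^2}.
$$
We have $E|x|^2\le Cnm^2p^{-2\beta-2}$. Take $p=\lceil(nm^2)^{1/(2\beta+2)}\rceil$, apply Jensen's inequality, and integrate over $(s,t)$.

For (ii), condition on $\mathbf T$ and restrict all functions to the product of the two halves. The coefficients $\omega_k\omega_{k'}$ are orthonormal. A projection of rank at most $M$ therefore retains, on average, at most the fraction $M/p^2$ of the squared norm of the target. Take $p=\lceil(2M)^{1/2}\rceil$.

For (iii), reveal $\mathbf T$ and all $Y_{i1}$, whose joint law does not depend on $\omega$. Neither $\gamma(t,t)$ nor $\gamma^2(s,t)$ depends on $\omega$. The $Y_{i2}$ are thus conditionally independent normal variables, with variances that are at least one and free of $\omega$. After division by their standard deviations, they form the vector
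$$
\sum_{k\le k'}\omega_k\omega_{k'}y_{kk'}+N(0,I_n).
$$
Here $y_{kk'}=y_{k'k}$ does not depend on $\omega$. It is supported on the subjects whose two design points fall in cubes $k$ and $k'$, and its entries are bounded by $p^{-\beta}|Y_{i1}|$. Vectors belonging to distinct unordered pairs are orthogonal.

Given the revealed variables, the stored statistics are a function of an orthogonal projection $\Pi$ of this Gaussian vector, of rank at most $M$. Flipping $\omega_k$ gives conditional divergence $2|\Pi\sum_{k'\ne k}\omega_{k'}y_{kk'}|^2$. Its average over $\omega$ and $k\le p$ is at most
$$
\frac4p\sum_{k<k'}|\Pi y_{kk'}|^2\le\frac{4M}p\max_{k<k'}|y_{kk'}|^2 .
$$

A subject falls in a given pair of cubes with probability at most $C/p^2$. Hence $E\exp(cp^{2\beta}|y_{kk'}|^2)\le\exp(Cn/p^2)$, and so
$$
E\max_{k<k'}|y_{kk'}|^2\le Cp^{-2\beta}\{n/p^2+\log(2p)\}.
$$
Take $p=\lceil(nM)^{1/(2\beta+3)}\rceil$. Then $p\le2n^{1/(2\beta+1)}$, and $\beta>1/2$ implies $\log(2p)\le Cn/p^2$. The average divergence is therefore at most $CnMp^{-2\beta-3}\le C$.

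By the testing bound of Section S7 and Jensen's inequality, the signs $\omega_1,\dots,\omega_p$ have average error probability at least $c$, even if all other signs are known in each test. Test $\omega_k$ by the sign of $\langle\hat h,\sum_{k'>p}\omega_{k'}D_{kk'}\rangle$. A wrong sign costs at least $\sum_{k'>p}\|D_{kk'}\|_{L^2}^2$, so the risk is at least $cp^{-2\delta}$. This completes the proof of Theorem 3. ∎

## References

- Allen-Zhu, Z. and Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate, *IEEE Symposium on Foundations of Computer Science*.
- Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data, *arXiv:2407.13641*.
- Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data, Technical report.
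- Cohen, A. (2003). *Numerical Analysis of Wavelet Methods*, Elsevier, Amsterdam.
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis* **1**(1): 54–81.
- Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data, *Statistica Sinica* **28**(3): 1583–1609.
- Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2022). Streaming algorithms for high-dimensional robust statistics, *International Conference on Machine Learning*.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Review* **53**(2): 217–288.
- Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications, *Advances in Neural Information Processing Systems* **27**.
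- Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2015). Estimation of low-rank covariance function, *arXiv:1504.03009*.
- Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data, *The Annals of Statistics* **38**(6): 3321–3351.
- Mitliagkas, I., Caramanis, C. and Jain, P. (2013). Memory limited, streaming PCA, *Advances in Neural Information Processing Systems* **26**.
- Müller, H.-G. and Yao, F. (2010). Empirical dynamics for longitudinal data, *The Annals of Statistics* **38**(6): 3458–3486.
- OCRL. Supplementary material for "Online Change Rate Learning for Functional Data".
- Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint, *arXiv:2208.08668*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
- Wong, R. K. W. and Zhang, X. (2019). Nonparametric operator-regularized covariance function estimation for functional data, *Computational Statistics & Data Analysis* **131**: 131–144.
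- Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, *arXiv:2611.24228*.
- Yang, Y. and Yao, F. (2023). Online estimation for functional data, *Journal of the American Statistical Association* **118**(543): 1630–1644.
- Zhang, T. and Simon, N. (2021). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, *arXiv:2104.00846*.
- Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond, *The Annals of Statistics* **44**(5): 2281–2321.
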